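# Likelihood-Tuned Generated Controls: Efficient Inference on Fixed and Treatment-Adaptive Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph resolvent produces a path of generated controls, and one point of that path must be chosen before outcomes are seen. We ask at which point the control-function coefficient is right. Under homoskedastic errors, the answer is given by the restricted likelihood (REML) of the first stage, even when the model behind that likelihood is false. An exact identity shows that the systematic part of the coefficient error is a multiple of the REML score. On fixed graphs, a selector that preserves treatment relevance is root-$n$ consistent if and only if it approximately solves the REML equation. On connected graphs of bounded degree, the REML maximizer makes the ordinary same-sample regression efficient whenever the average squared edge increment of the signal tends to zero. This covers every nonconstant square-integrable first stage in every fixed dimension. A divergence form of the criterion extends efficiency to the treatment-adaptive conductances of Wu et al., for Gaussian first-stage noise and piecewise Hölder signals. No boundary recovery or sample splitting is needed. In contrast, every selector that recovers the control at the best available rate can fail to be root-$n$ consistent, already for a sinusoid on a cycle.

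**Keywords:** generated controls, instrumental variables, graph resolvents, restricted likelihood, degrees of freedom

## 1. Introduction

A control-function estimator fits treatment on instruments and adds the residual to the outcome regression. When the fit is regularized, two errors reach the treatment coefficient. Noise absorbed by the fit moves the coefficient toward ordinary least squares. Shrinkage leaves signal in the residual and moves the coefficient the other way. The usual theory requires each error to be negligible, which restricts smoothness and dimension.

Wu et al. [1] study this problem for the residual $\hat v_\lambda=x-(I+\lambda L)^{-1}x$, where $x$ is treatment and $L$ is a graph Laplacian. Their method, Adaptive Anisotropic Instrumental Heat Flow (A-IHF), lets the edge conductances depend on $x$. It chooses $\lambda$ without outcomes, using a score based on generalized cross-validation. In their audit of three graph methods, A-IHF has the most faithful control on average and also the largest linear coefficient error. They account for this through an exact distortion formula. That formula involves the hidden control, so it cannot guide selection.

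We ask whether the distortion cancels somewhere on the resolvent path, and whether treatment alone reveals where. Both answers are yes. The cancellation occurs where

$$
\frac{(x-\hat v_\lambda)^\top\hat v_\lambda}{x^\top\hat v_\lambda}=\frac{\mathrm{df}_\lambda}{n-1},\tag{1}
$$

and $\mathrm{df}_\lambda$ denotes the degrees of freedom of the centered fit. On a fixed graph, (1) is the REML equation for the smoothing parameter [2, 3]. We establish three results.

- **A characterization of root-$n$ selectors.** On every connected weighted graph, the coefficient error is a multiple of the REML score, up to a remainder controlled uniformly along the path (Theorem 3 and Corollary 4). The generated control need not be consistent.

- **Efficiency on fixed and adaptive graphs.** With likelihood tuning, the same-sample coefficient is asymptotically equivalent to the estimator that knows the optimal instrument (Theorem 8 and Corollary 9). Fixed conductances require no convergence rate. For the percentile conductances of A-IHF with Gaussian noise, any polynomial rate suffices.

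- **An incompatibility with optimal recovery.** On a torus of dimension $m\le3$ with a sinusoidal first stage and endogenous treatment, every rate-optimal control on the path gives coefficient error of exact order $n^{-2/(m+4)}$ (Theorem 10). A better estimate of prediction risk therefore cannot repair cross-validation.

## 2. Related Work

**Control functions and generated regressors.** Classical theory controls first-stage bias and variance separately [4]. For least-squares first stages, Cattaneo, Jansson and Ma [5] show that a first-order bias appears once the number of covariates is of order $\sqrt n$. They remove it by the jackknife, assuming approximation error $o(n^{-1/4})$. The general tension between optimal smoothing and plug-in estimation is studied in [6].

For graph residuals, [1] obtains root-$n$ inference from control error that is negligible at root-$n$ scale, or from a cross-fitted score with a product-rate condition. With their rates, the second route needs dimension below four. Those rates also assume that the adaptive Laplacian approaches an oracle Laplacian cut along the true boundaries. We use none of these conditions.

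**Shrinkage and many instruments.** The closest earlier idea is due to Spiess [7]. He applies a scalar James–Stein-type factor to a Gaussian linear first stage, uses the residual as a control, and proves that this reduces the bias of two-stage least squares. For scalar shrinkage of a projection, (1) gives a bias correction of Nagar's type [8]; see Remark 5. Chamberlain and Imbens [9] place random effects on the first stage within a joint likelihood for treatment and outcome. Chen, Gu and Kwon [10] explain that regression on empirical Bayes estimates reproduces the classical measurement-error correction under homoskedasticity and can fail otherwise. These papers do not treat the tuning of a nonparametric smoother for a same-sample control function.

**Learned instruments.** Leave-one-out, jackknife and split-sample instruments remove own-observation bias by construction [11, 12, 13], and [14] subtracts an estimate of it. Such estimators can already attain the efficiency bound of [15], and they tolerate heteroskedasticity. Our contribution is that tuning alone brings the uncorrected control-function regression to that bound. To our knowledge, this result, its converse and its extension to treatment-dependent graphs are new.

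**Likelihood and degrees of freedom.** For linear smoothers, equations of the form (1) are familiar from [3, 16]. The divergence formula for degrees of freedom comes from Stein [17], and divergence-free estimators are central to orthogonal message passing [18]. Our proofs use the second-order Stein identity [19] and the chaining idea behind ordered smoothers [20].

**Positioning.** Table 1 compares the routes.

*Table 1. Treatment of first-stage error.*

| Approach | Device | Guarantee |
|---|---|---|
| Graph residualization [1] | Make control error small | Root-$n$ inference under rate conditions |
| First-stage shrinkage [7] | Shrink a projection by a scalar | Less bias than two-stage least squares |
| Learned instruments [11–13] | Omit or split observations | Efficiency of an instrumental-variable estimator |
| This paper | Cancel shrinkage against overfitting | Efficiency of the same-sample control-function regression |

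## 3. Problem Formulation

We condition on the first-stage features and observe vectors in $\mathbb R^n$,

$$
x=g+v,\qquad y=\beta_0x+\varepsilon,
$$

where $g$ is deterministic. In the linear model of [1], $v$ is the residual $V^\star$ and $\varepsilon=\gamma_0U+\epsilon_Y$. All procedures below are unchanged when constants are added to $x$ or $y$, so we take $\mathbf 1^\top g=0$. Put $H=I-\mathbf 1\mathbf 1^\top/n$ and $N=n-1$.

**Assumption 1 (Errors).** The pairs $(v_i,\varepsilon_i)$ are i.i.d. from a fixed law with mean zero, positive variances $\sigma_v^2,\sigma_\varepsilon^2$, covariance $\sigma_{v\varepsilon}$, and finite moments of order $2\nu$ for some $\nu>2$.

Let $G$ be a connected graph on the observations, with edge set $E$ and affinities $A_e>0$ determined by the features. For $e=\{i,j\}$, define $b_e$ by $b_e^\top f=f_i-f_j$. Given conductances $W_e>0$, we use the scaled Laplacian of [1]:

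$$
L=L(W)=\sum_{e\in E}w_eb_eb_e^\top,\qquad w_e=W_e/\bar d_W,\qquad \bar d_W=\frac2n\sum_eW_e .
$$

Thus $\operatorname{tr}L=n$. The residual filter, centered smoother and generated control are

$$
R_\lambda=I-(I+\lambda L)^{-1},\qquad S_\lambda=H-R_\lambda,\qquad \hat v_\lambda=R_\lambda x .
$$

Let $M_\lambda$ project onto the orthogonal complement of $\mathbf 1$ and $\hat v_\lambda$. The *relevance* is $\kappa_\lambda=\|M_\lambda x\|^2/n$. When it is positive, least squares of $y$ on $(\mathbf 1,x,\hat v_\lambda)$ gives the treatment coefficient

$$
\hat\beta_\lambda=\frac{y^\top M_\lambda x}{n\kappa_\lambda}.
$$

## 4. Likelihood Selection on the Resolvent Path

### 4.1 Conductances

*Fixed conductance* means $W=A$. *Adaptive conductance* is the A-IHF rule. For fixed $\tau\ge0$ and $p\in(0,1)$, set

$$
d_e=b_e^\top\{I+\tau L(A)\}^{-1}x,\qquad W_e=A_e\exp(-d_e^2/\gamma),\tag{2}
$$

where $\gamma$ is the $\lceil p|E|\rceil$-th smallest of the $d_e^2$. We omit the numerical thresholds and the optional sparsity cutoff used in [1].

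### 4.2 The Selection Criterion

Define $\mathrm{df}_\lambda=\operatorname{div}_x(S_\lambda x)$. Throughout, divergences include the dependence of $W$ on $x$, and they are computed with $\lambda$ held fixed. Set

$$
\ell(\lambda)=\log(x^\top\hat v_\lambda)+\frac1N\int_\lambda^\infty\mathrm{df}_t\,\frac{dt}t .\tag{3}
$$

For fixed conductance, $\mathrm{df}_\lambda=\operatorname{tr}S_\lambda$. Integrating each eigenvalue gives

$$
\ell(\lambda)=\log(x^\top R_\lambda x)-N^{-1}\log{\det}^+R_\lambda,
$$

where $\det^+$ is the product of the nonzero eigenvalues. This is the REML criterion, with $\sigma^2$ profiled out, for the working model $Hx\sim\mathcal N(0,\sigma^2\{H+(\lambda L)^+\})$. We never assume that model.

For adaptive conductance and Gaussian $v$, the divergence exists almost surely. Formula (9) below gives it explicitly and shows that $\mathrm{df}_t=O(1/t)$, so the integral converges.

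**Algorithm 1 (Likelihood-tuned control function).**

1. Form $L$ from fixed or adaptive conductances.
2. Choose a minimizer $\hat\lambda$ of $\ell$ on $(0,\infty)$, measurably in $x$. Abstain if none exists.
3. Regress $y$ on $(\mathbf 1,x,\hat v_{\hat\lambda})$ and report $\hat\beta=\hat\beta_{\hat\lambda}$.
4. Report the standard error $\hat\sigma/\sqrt{n\kappa_{\hat\lambda}}$, where $\hat\sigma^2=\|H(y-\hat\beta x)\|^2/n$.

## 5. A Score-to-Coefficient Certificate

All proofs are in Appendix A. Suppose $Hx\ne0$, and define the observable quantities

$$
k_\lambda=\frac{x^\top\hat v_\lambda}{\|\hat v_\lambda\|^2},\qquad \Delta_\lambda=k_\lambda\,\lambda\ell'(\lambda).
$$

For a vector field $F(x)$, put

$$
\Xi_\varepsilon(F)=\varepsilon^\top F-\sigma_{v\varepsilon}\operatorname{div}F,\qquad
\Xi_v(F)=v^\top F-\sigma_v^2\operatorname{div}F .
$$

Both have mean zero when $F$ is affine.

**Proposition 2 (Exact score identity).** *For either conductance rule,*

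$$
\Delta_\lambda=k_\lambda(1-\mathrm{df}_\lambda/N)-1,\tag{4}
$$

*so $\Delta_\lambda=0$ is equivalent to (1). If $\kappa_\lambda>0$, then*

$$
n\kappa_\lambda(\hat\beta_\lambda-\beta_0)
=-\sigma_{v\varepsilon}N\Delta_\lambda+\Xi_\varepsilon(Hx)-k_\lambda\Xi_\varepsilon(\hat v_\lambda).\tag{5}
$$

The unknown endogeneity $\sigma_{v\varepsilon}$ enters the first term only as a multiplier. This is why the term can be removed without outcomes. The next result controls the other terms at all parameters simultaneously.

**Theorem 3 (Uniform finite-sample certificate).** *Suppose Assumption 1 holds, conductance is fixed, and $\Lambda=\|L\|_{\mathrm{op}}$. There is a random variable $\mathcal U$ with*

$$
\mathbb E\,\mathcal U\le C\Lambda^2(\|g\|+\sqrt n)
$$

*such that, for every $\lambda>0$ with $\kappa_\lambda>0$,*

$$
\bigl|n\kappa_\lambda(\hat\beta_\lambda-\beta_0)+\sigma_{v\varepsilon}N\Delta_\lambda\bigr|\le(1+|\Delta_\lambda|)\,\mathcal U .\tag{6}
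$$

*The constant $C$ depends only on the error law.*

**Corollary 4 (Characterization of root-$n$ selectors).** *Suppose also that $\Lambda=O(1)$, $\|g\|^2=O(n)$ and $\sigma_{v\varepsilon}\ne0$. Let $\tilde\lambda$ be any selector, possibly using outcomes or hidden variables, with $1/\kappa_{\tilde\lambda}=O_p(1)$. Then*

$$
\hat\beta_{\tilde\lambda}-\beta_0=O_p(n^{-1/2})
\quad\Longleftrightarrow\quad
\Delta_{\tilde\lambda}=O_p(n^{-1/2}).
$$

No smoothness of $g$ on the graph is assumed. Even on a partly miswired graph, a stationary point that passes the relevance floor of [1] is root-$n$ consistent.

**Remark 5 (What cancels).** For fixed conductance, write $\bar r_\lambda=\operatorname{tr}R_\lambda/N$. By (4),

$$
\mathbb E\bigl[\|\hat v_\lambda\|^2\Delta_\lambda\bigr]
=\bigl\{\bar r_\lambda\,g^\top R_\lambda g-\|R_\lambda g\|^2\bigr\}
-\sigma_v^2\bigl\{\operatorname{tr}S_\lambda^2-(\operatorname{tr}S_\lambda)^2/N\bigr\}.\tag{7}
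$$

The first brace comes from shrinkage of the signal and the second from fitted noise. Neither has to be small. At a stationary point, the implicit instrument is $M_\lambda x=(H-R_\lambda/\bar r_\lambda)x$, and this matrix has trace zero. If $S_\lambda$ is replaced by a multiple of a centered rank-$q$ projection $\Pi$, the instrument is proportional to $(\Pi-qH/N)x$. That is bias-corrected two-stage least squares.

## 6. Rates and Inference

### 6.1 Efficiency of Likelihood Selection

The certificate does not show that a useful stationary point exists, and it does not cover adaptive conductance. Both follow from conditions on the base graph.

**Assumption 6 (Graph and signal).** The graphs are connected, have maximum degree at most $D$, and have affinities in $[a_0,1]$, where $D$ and $a_0>0$ are fixed. Moreover, $\|g\|^2\asymp n$ and

$$
\delta_n:=\frac1n\sum_{e\in E}(b_e^\top g)^2\to0 .
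$$

**Assumption 7 (Adaptive case).** The variable $v_1$ is Gaussian, $\mathbb E[\varepsilon_1\mid v_1]$ is linear in $v_1$, and $\operatorname{Var}(\varepsilon_1\mid v_1)$ is bounded. Also, $\|g\|_\infty=O(1)$ and $\delta_n=O(n^{-c})$ for some $c>0$.

**Theorem 8 (Efficiency).** *Suppose Assumptions 1 and 6 hold, and either*

*(a) conductance is fixed; or*

*(b) conductance is given by (2) and Assumption 7 holds.*

*With probability tending to one, $\ell$ attains its minimum on $(0,\infty)$. Algorithm 1 satisfies $\|\hat v_{\hat\lambda}-v\|=o_p(\sqrt n)$ and*

$$
\hat\beta-\beta_0=\frac{g^\top\varepsilon}{\|g\|^2}+o_p(n^{-1/2}),
\qquad
\frac{\sqrt{n\kappa_{\hat\lambda}}\,(\hat\beta-\beta_0)}{\hat\sigma}\rightsquigarrow\mathcal N(0,1).
$$

In case (b), the degree bound, pilot parameter and percentile all stay fixed. The conductances therefore remain noisy functions of the same observations that are being smoothed. They are not required to locate any boundary.

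The assumptions can be met by a graph that uses no knowledge of $g$.

**Corollary 9 (Every dimension).** *Let $Z_i\in\mathbb R^d$ be i.i.d., with almost surely distinct pairwise distances, and independent of errors satisfying Assumption 1. Let $x_i=g(Z_i)+v_i$, where $0<\operatorname{Var}g(Z_1)<\infty$. Take $G$ to be the union of the Euclidean minimum spanning tree and the symmetrized $K$-nearest-neighbor graph, with $K$ fixed and affinities in $[a_0,1]$. For fixed conductance,*

$$
\sqrt n(\hat\beta-\beta_0)\rightsquigarrow\mathcal N\bigl(0,\ \sigma_\varepsilon^2/\operatorname{Var}g(Z_1)\bigr).\tag{8}
$$

*The same limit holds for adaptive conductance under the following additional conditions.*

- *The errors satisfy Assumption 7, and $Z_1$ and $g$ are bounded.*
- *For some $s,C>0$ and all $r\in(0,1)$, the oscillation of $g$ on the ball of radius $r$ about $Z_1$ exceeds $Cr^s$ with probability at most $Cr^s$.*

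The variance in (8) is the efficiency bound for the restriction $\mathbb E[\varepsilon_1\mid Z_1]=0$ in a homoskedastic model with an intercept [15]. The oscillation condition covers piecewise Hölder functions of any positive order, with Lipschitz boundaries and a bounded feature density.

### 6.2 Optimal Recovery Gives the Wrong Coefficient

Write $X_n\asymp_p t_n$ when $X_n/t_n$ and its reciprocal are both bounded in probability.

**Theorem 10 (Incompatibility).** *Suppose Assumption 1 holds. Let $G$ be the nearest-neighbor torus $\mathbb Z_h^m$ with fixed unit conductances, where $m\in\{1,2,3\}$ and $n=h^m$. Let $g_i=\sqrt2\cos(2\pi i_1/h)$, let $\mu$ be its Laplacian eigenvalue, and put $t_n=n^{-2/(m+4)}$. Then*

$$
\inf_{\lambda>0}n^{-1/2}\|\hat v_\lambda-v\|\asymp_p t_n .
$$

*Every selector with $n^{-1/2}\|\hat v_{\tilde\lambda}-v\|=O_p(t_n)$ satisfies $\tilde\lambda\mu\asymp_p t_n$ and*

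$$
\hat\beta_{\tilde\lambda}-\beta_0=-\frac{\sigma_{v\varepsilon}}{\sigma_v^2}\,\tilde\lambda\mu+o_p(t_n).
$$

Here the control converges faster than $n^{-1/4}$. Under endogeneity, the coefficient error is nevertheless of larger order than $n^{-1/2}$, and its sign is opposite to the least-squares bias. This applies even to an oracle that sees $v$ and minimizes recovery error. Algorithm 1 is efficient on the same data by Theorem 8.

## 7. Limitations

The cancellation uses a common error covariance. If $\operatorname{Cov}(v_i,\varepsilon_i)=c_i$ varies, the trace-zero instrument in Remark 5 leaves the mean $\bar r_\lambda^{-1}\sum_i(c_i-\bar c)(S_\lambda)_{ii}$ at each fixed $\lambda$. This vanishes on vertex-transitive weighted graphs, but not in general.

The adaptive theorem needs Gaussian first-stage noise, and it uses the full divergence rather than the trace of the realized smoother. It also needs a connected base graph with affinities bounded below. The construction in [1] meets this requirement after a spanning tree and an affinity floor are added.

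The results concern a constant linear effect with nonvanishing relevance. They make no claim about nonlinear response estimation, and we report no experiments.

## 8. Conclusion

Along a resolvent path, the systematic error of a control-function coefficient is proportional to the first-stage likelihood score. Setting that score to zero balances shrinkage against overfitting without using outcomes. For homoskedastic linear models on fixed graphs, this removes the smoothness and dimension restrictions that arise when the two errors are bounded separately. With degrees of freedom measured by divergence, the same rule gives efficient inference on treatment-adaptive graphs.

## Appendix A. Proofs

Constants $c,C>0$ do not depend on $n$ or $\lambda$ and may change between lines. We drop the subscript $\lambda$ when it is clear. The matrices $L,R,S$ commute, and $RS$ is bounded above by each of $R$, $S$ and $\lambda L$. Also,

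$$
\lambda\partial_\lambda R=-\lambda\partial_\lambda S=RS=R-R^2 .
$$

### A.1 Finite-Sample Proofs

**Proof of Proposition 2.** Differentiating (3) gives $\lambda\ell'=1-1/k-\mathrm{df}/N$, which proves (4). Since $\hat v\perp\mathbf 1$, we have $Mx=Hx-k\hat v$. Hence

$$
n\kappa(\hat\beta_\lambda-\beta_0)=\varepsilon^\top Hx-k\,\varepsilon^\top\hat v .
$$

Now use $\operatorname{div}(Hx)=N$, $\operatorname{div}\hat v=N-\mathrm{df}$ and (4). ∎

**Lemma 11 (Ordered families).** *Let $B_\lambda$ be deterministic, commuting, positive semidefinite matrices that depend continuously and monotonically on $\lambda$ in an interval. Under Assumption 1, for $\xi\in\{v,\varepsilon\}$,*

$$
\mathbb E\sup_\lambda|\xi^\top B_\lambda g|\le C\sup_\lambda\|B_\lambda g\|,\qquad
\mathbb E\sup_\lambda|\xi^\top B_\lambda v-\mathbb E\,\xi^\top B_\lambda v|\le C\sup_\lambda\|B_\lambda\|_F .
$$

*Proof.* We use Whittle's inequalities [21] for independent centered variables with bounded moments of order $2\nu$. A linear form has $L^\nu$ norm at most $C$ times the Euclidean norm of its coefficients. A centered quadratic form has $L^\nu$ norm at most $C$ times its Frobenius norm. Polarization extends the second bound to $\xi^\top Bv$ for symmetric $B$.

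Let $Y$ be either process, and index it by $s=\|Bg\|^2$ or $s=\|B\|_F^2$, respectively. Commuting matrices $0\preceq B_1\preceq B_2$ satisfy $(B_2-B_1)^2\preceq B_2^2-B_1^2$. Therefore $Y$ is a well-defined continuous function of $s$, and

$$
\|Y(s)-Y(s')\|_{L^\nu}\le C|s-s'|^{1/2},\qquad \|Y(s)\|_{L^\nu}\le Cs^{1/2}.
$$

On a compact index interval contained in $[0,\bar s]$, the largest of the $2^j$ dyadic increments has $L^\nu$ norm at most $C\bar s^{1/2}2^{j(1/\nu-1/2)}$. These bounds are summable because $\nu>2$. Sum them and exhaust the index interval by compact ones. ∎

**Proof of Theorem 3.** Since $\operatorname{tr}L=n$, we have $\Lambda\ge1$ and

$$
\bar r_\lambda\ge\frac{\lambda}{1+\lambda\Lambda}\ge\frac{\min(1,\lambda)}{2\Lambda}.
$$

By (4), $k=(1+\Delta)/\bar r$. Thus (5) gives (6) with

$$
\mathcal U=|\Xi_\varepsilon(Hx)|+2\Lambda\sup_{\lambda>0}\frac{|\Xi_\varepsilon(R_\lambda x)|}{\min(1,\lambda)} .
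$$

Apply Lemma 11 to the constant family $H$, the increasing family $R_\lambda\preceq H$, and the decreasing family $R_\lambda/\lambda\preceq L$. ∎

**Proof of Corollary 4.** Here $\mathcal U=O_p(\sqrt n)$, so sufficiency follows from (6). For necessity, (6) and $n\kappa\le\|x\|^2$ give

$$
(|\sigma_{v\varepsilon}|N-\mathcal U)|\Delta_{\tilde\lambda}|\le\mathcal U+\|x\|^2|\hat\beta_{\tilde\lambda}-\beta_0|=O_p(\sqrt n).\qquad∎
$$

### A.2 Lemmas for Theorem 8

The hypotheses of Theorem 8 hold throughout this subsection. We use three properties of the normalized weights, for a fixed $\alpha\in(0,1]$ and some $\mathcal L\ge1$:

- **(W1)** $n^{-C}\le w_e\le C$.
- **(W2)** $\mathbb E\,w_e^{-\alpha}\le C$.
- **(W3)** Each map $x\mapsto\log w_e$ is $\mathcal L$-Lipschitz.

In case (a), they hold with $\mathcal L=1$.

**Lemma 12 (Percentile conductance).** *In case (b), the weights agree on an open set of probability tending to one with weights satisfying (W1)–(W3) for $\mathcal L=C\log n$.*

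*Proof.* The pilot $P=\{I+\tau L(A)\}^{-1}$ is a symmetric stochastic matrix with spectrum in $[c,1]$. Thus $d_e$ is Gaussian with bounded mean and standard deviation in $[c,C]$. In particular, $\max_e|d_e|<C_1\sqrt{\log n}$ with probability tending to one, for a suitable $C_1$.

Choose $s_0>0$ so that $\mathbb P(|d_e|\le2s_0)\le p/2$ for all $e$, and put $\phi(s)=\min\{1,(2-|s|/s_0)_+\}$. The sum $\sum_e\phi(d_e)$ has mean at most $p|E|/2$. Its squared gradient is at most $2D|E|/s_0^2$, so its variance is $O(n)$ by the Gaussian Poincaré inequality. With probability tending to one, fewer than $p|E|$ edges therefore have $|d_e|\le s_0$, and so $\sqrt\gamma>s_0$.

On the open set defined by these two strict inequalities, $W_e$ equals

$$
\tilde W_e=A_e\exp(-t_e^2),\qquad t_e=\frac{\min(|d_e|,C_1\sqrt{\log n})}{\max(\sqrt\gamma,s_0)} .
$$

Each $|d_e|$ is $\sqrt2$-Lipschitz, as is their order statistic $\sqrt\gamma$. Hence $t_e^2$ is bounded by $C\log n$ and is $(C\log n)$-Lipschitz. The same Lipschitz bound holds for $\log\sum_e\tilde W_e$, which gives (W3).

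At least $p|E|$ edges have $t_e\le1$, so $c\le\bar d_{\tilde W}\le D$. This gives (W1). Finally, $\tilde w_e^{-\alpha}\le C\exp(\alpha d_e^2/s_0^2)$, which has bounded mean for small $\alpha$. ∎

The two weight maps have the same derivatives on that open set, so Algorithm 1 has the same output there. From now on we use the modified weights. By (W1), there is a constant $\Lambda\ge1$ with $\|L\|_{\mathrm{op}}\le\Lambda$, and $g^\top Lg+\|Lg\|^2\le Cn\delta_n$.

For a frozen vector $z$, let $J(z)$ be the Jacobian of $x\mapsto S_\lambda(x)z$. Differentiating the resolvent gives

$$
J(z)=-\lambda\sum_ew_e(b_e^\top Sz)\,Sb_e(\nabla\log w_e)^\top,\qquad
\mathrm{df}=\operatorname{tr}S+\operatorname{tr}J(x).\tag{9}
$$

Let $\Gamma$ have rows $\Gamma_e=\sqrt{\lambda w_e}\,b_e^\top S$, so that $\Gamma^\top\Gamma=RS$. Then $J(z)=-\Gamma^\top\operatorname{diag}(\Gamma z)\nabla\log w$. By (W3), the product of the last two factors has Frobenius norm at most $\mathcal L\|\Gamma z\|$. Consequently,

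$$
\|J(z)\|_F\le\mathcal L\|RS\|_{\mathrm{op}}^{1/2}(z^\top RSz)^{1/2},\qquad
|\operatorname{tr}J(z)|\le\mathcal L(\operatorname{tr}S)^{1/2}\|z\| .\tag{10}
$$

Define

$$
T_\lambda=\operatorname{tr}S_\lambda+v^\top S_\lambda v,\qquad
Q_\lambda=1+T_\lambda+g^\top R_\lambda g,\qquad
F_\lambda=S_\lambda x-g .
$$

Then $F_\lambda=S_\lambda v-R_\lambda g$, so $\|F_\lambda\|^2\le2Q_\lambda$. Also, $\hat v_\lambda=Hv-F_\lambda$.

**Lemma 13 (Decay of fitted noise).** *With $\theta=\alpha/12$,*

$$
\sup_{\lambda\ge1}\lambda^{2\theta}T_\lambda=O_p(n),\qquad
\sup_{\lambda\ge1}\lambda^{\theta}|\mathrm{df}_\lambda|=O_p(\mathcal Ln).
$$

*Proof.* Fix an integer $q\ge1$ and root a spanning tree of $G$. Repeatedly remove a minimal descendant subtree having at least $q$ vertices. This partitions the vertices into deterministic connected blocks of size at most $Dq$. All but at most one have size at least $q$. The projection $\Pi$ onto centered block-constant vectors therefore has rank at most $n/q$.

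Let $w_B$ be the smallest edge weight within block $B$, with $w_B=\infty$ for a singleton. Cauchy–Schwarz along paths gives

$$
\sum_{i\in B}(f_i-\bar f_B)^2\le\frac{(Dq)^2}{w_B}\sum_{e\subset B}w_e(b_e^\top f)^2 .
$$

Discard the edges between blocks and use the fact that inversion reverses the matrix order. This yields

$$
S_\lambda\preceq\Pi+\operatorname{diag}(\pi_i),\qquad
\pi_i=\min\{1,(Dq)^2/(\lambda w_B)\}\quad(i\in B).
$$

By (W2), $\mathbb E w_B^{-\alpha}\le Cq$, so $\mathbb E\pi_i^2\le\mathbb E\pi_i^\alpha\le Cq^3\lambda^{-\alpha}$. Cauchy–Schwarz handles the dependence between $\pi_i$ and $v_i$ and gives

$$
\mathbb ET_\lambda\le Cn(q^{-1}+q^{3/2}\lambda^{-\alpha/2}).
$$

Taking $q=\lceil\lambda^{\alpha/5}\rceil$ gives $\mathbb ET_\lambda\le Cn\lambda^{-\alpha/5}$. Since $T_\lambda$ decreases in $\lambda$, the first supremum is at most $\sum_{j\ge0}2^{2\theta(j+1)}T_{2^j}$, whose mean is $O(n)$. The second claim follows from (9) and (10). ∎

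**Lemma 14 (Uniform Stein bounds).** *In case (b), for every fixed $C_2$,*

$$
\sup_{1\le\lambda\le n^{C_2}}Q_\lambda^{-1/2}|\Xi_v(F_\lambda)|=O_p(\log^2n).\tag{11}
$$

*In both cases,*

$$
\sup_{0<\lambda\le n}\frac{|\Xi_v(\hat v_\lambda)|}{\min(1,\lambda)}=O_p(\sqrt n\log^2n).\tag{12}
$$

*Proof.* In case (a), (12) follows from Lemma 11 as in the proof of Theorem 3.

Consider case (b). For Gaussian $v$ and locally Lipschitz $F$, the second-order Stein identity [19] gives

$$
\mathbb E\,\Xi_v(F)^2\le\sigma_v^2\,\mathbb E\|F\|^2+\sigma_v^4\,\mathbb E\|\nabla F\|_F^2,\tag{13}
$$

whenever the right side is finite. We apply it after normalizing $F$.

The derivative of $Q_\lambda$ with respect to $\log w_e$ is $(\Gamma g)_e^2-(\Gamma v)_e^2-\|\Gamma_e\|^2$. The absolute values of these derivatives sum to at most $Q_\lambda$. The explicit dependence on $v$ contributes the gradient $2Sv$. Hence $\|\nabla Q_\lambda\|\le(\mathcal L+2)Q_\lambda$.

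Fix $\lambda_0\ge1$ and put $\chi=Q_{\lambda_0}^{-1/2}$. Then $\|\nabla\chi\|\le2\mathcal L\chi$. For $\lambda\in[\lambda_0,2\lambda_0]$, we have $Q_\lambda/Q_{\lambda_0}\in[1/2,2]$.

For such $\lambda$, let $F$ be either $F_\lambda$ or $RSx=-\lambda\partial_\lambda F_\lambda$. Their Jacobians are

$$
S+J(x)\qquad\text{and}\qquad RS+(I-S)J(x)-J(Sx).
$$

Since $x^\top RSx\le2Q_\lambda$, (10) gives $\chi\|F\|\le C$ and $\chi\|\nabla F\|_F\le C\mathcal L$. By the product rule,

$$
\chi\,\Xi_v(F)=\Xi_v(\chi F)+\sigma_v^2F^\top\nabla\chi .
$$

Thus (13) gives $\mathbb E\,\chi|\Xi_v(F)|\le C\mathcal L$.

The fit is a smooth function of $(\lambda,w,x)$, so $\partial_\lambda$ commutes with the divergence wherever $w$ is differentiable. It follows that

$$
\sup_{\lambda_0\le\lambda\le2\lambda_0}\chi|\Xi_v(F_\lambda)|
\le\chi|\Xi_v(F_{\lambda_0})|+\int_{\lambda_0}^{2\lambda_0}\chi|\Xi_v(R_tS_tx)|\,\frac{dt}t .
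$$

The right side has mean at most $C\mathcal L$. Summing over $O(\log n)$ dyadic intervals proves (11).

For $1\le\lambda\le n$, (12) follows from (11), because $\Xi_v(Hv)=O_p(\sqrt n)$ and $\sup_\lambda Q_\lambda=O_p(n)$.

For $\lambda\le1$, put $U_\lambda=R_\lambda/\lambda$. Then $\|U_\lambda\|_{\mathrm{op}}\le\Lambda$ and $\partial_\lambda U_\lambda=-U_\lambda^2$. The Jacobian of $U_\lambda^2x$ is

$$
U_\lambda^2-U_\lambda J(x)/\lambda-J(U_\lambda x)/\lambda .
$$

By (10) and $RS\preceq\lambda\Lambda I$, its Frobenius norm is at most $C(\sqrt n+\mathcal L\|x\|)$. Thus (13) gives $\mathbb E|\Xi_v(U_\lambda^2x)|\le C\mathcal L\sqrt n$. Conclude from

$$
\sup_{\lambda\le1}|\Xi_v(U_\lambda x)|\le|\Xi_v(\hat v_1)|+\int_0^1|\Xi_v(U_t^2x)|\,dt .\qquad∎
$$

The last lemma says that the noise cannot be an approximate eigenvector of $L$, even when $L$ is built from that noise.

**Lemma 15 (Nondegeneracy).** *Let*

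$$
c_n=n^{-1/2}\inf\{\|aHv-bLv\|:\max(|a|,|b|)\ge1\}.
$$

*Then $1/c_n=O_p(1)$.*

*Proof.* Fix $\eta>0$. Choose a deterministic set $\mathcal I$ of at least $n/(D^2+1)$ vertices with disjoint closed neighborhoods, and choose one edge at each. For small $c_0>0$, the law of large numbers shows that at least $2c_0n$ of these edges have $|b_e^\top v|\ge c_0$, with probability tending to one.

By (W2) and Markov's inequality, there is $c_1>0$ such that at most $c_0n$ edges have $w_e<c_1$, with probability at least $1-\eta$. On both events, $v^\top Lv\ge c_0^3c_1n$. Since $\|Hv\|^2/n\to_p\sigma_v^2$, there is $c_2\in(0,1]$ with

$$
\|Lv\|\ge v^\top Lv/\|Hv\|\ge c_2\|Hv\|
$$

with probability at least $1-\eta-o(1)$.

If $|a|\le c_2|b|/2$, then $|b|\ge1$ and $\|aHv-bLv\|\ge c_2\|Hv\|/2$.

Otherwise, $|b|<2|a|/c_2$ and $|a|\ge c_2/2$. Take a point $z_0\ne0$ in the support of $v_1$, and take $\rho>0$ with $2\rho+4\rho\Lambda/c_2\le|z_0|/2$. With probability tending to one, $|\bar v|\le\rho$ and a fixed positive fraction of $i\in\mathcal I$ have $|v_j-z_0|\le\rho$ throughout their closed neighborhoods. At each such vertex, $|(Lv)_i|\le2\rho\Lambda$ whatever the weights are. Hence

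$$
|a(Hv)_i-b(Lv)_i|\ge|a|\,(|z_0|-2\rho-4\rho\Lambda/c_2)\ge c_2|z_0|/4 .
$$

The events used do not depend on $(a,b)$. Thus $c_n\ge c(\eta)>0$ with probability at least $1-\eta-o(1)$. ∎

### A.3 Proof of Theorem 8

Put

$$
\lambda_n=(\sqrt{\delta_n}+n^{-1/3})^{-1/4},\qquad \zeta_n=\mathcal L\lambda_n^{-\theta}.
$$

Then $\lambda_n\to\infty$, $\lambda_n\le n^{1/12}$ and $\zeta_n\to0$. In case (b), $\zeta_n=O(n^{-c})$ for some $c>0$.

**Step 1: the criterion decreases on $(0,\lambda_n]$.** All bounds in this step are uniform on that interval. Rescale the control and project it on the noise:

$$
r=(1+1/\lambda)\hat v_\lambda=(1+\lambda)L(I+\lambda L)^{-1}x,\qquad
a=\frac{v^\top r}{\|Hv\|^2},\qquad z=r-aHv .
$$

We have $\|r\|\le\Lambda\|x\|$, so $a=O_p(1)$. By (12) and $\|Hv\|^2=N\sigma_v^2+O_p(\sqrt n)$,

$$
N^{-1}\operatorname{div}r=a+O_p(\lambda_n^{-4}).
$$

Moreover, $|g^\top r|\le(1+\lambda)\|Lg\|\|x\|=O_p(n\lambda_n^{-3})$. Equation (4) now gives

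$$
\|r\|^2\Delta_\lambda=\frac{\operatorname{div}r}N\,x^\top r-\|r\|^2=-\|z\|^2+O_p(n\lambda_n^{-3}).\tag{14}
$$

To bound $\|z\|$ from below, substitute $r=aHv+z$ in $(I+\lambda L)r=(1+\lambda)Lx$. This gives

$$
aHv-(1+\lambda-a\lambda)Lv=(1+\lambda)Lg-(I+\lambda L)z .
$$

Either $a\ge1$ or $1+\lambda-a\lambda\ge1$. Therefore $c_n\sqrt n\le(1+\lambda)(\|Lg\|+\Lambda\|z\|)$, and

$$
\Lambda\|z\|\ge\sqrt n\,\{c_n/(2\lambda_n)-C\lambda_n^{-4}\}.
$$

By Lemma 15, the negative term in (14) dominates. With probability tending to one, $\ell'<0$ throughout $(0,\lambda_n]$.

**Step 2: a minimizer exists and its control is consistent.** Lemma 13 gives

$$
\sup_{\lambda\ge\lambda_n}|\ell(\lambda)-\log(x^\top R_\lambda x)|=O_p(\zeta_n).\tag{15}
$$

For the realized weights, $x^\top R_\lambda x=\min_f\{\|x-f\|^2+\lambda f^\top Lf\}$. Taking $f=g+\bar v\mathbf 1$ shows that

$$
x^\top R_{\lambda_n}x\le\|Hv\|^2+Cn\lambda_n\delta_n\le\|Hv\|^2+Cn\zeta_n .
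$$

On the other hand, $\ell(\lambda)\to\log\|Hx\|^2$ as $\lambda\to\infty$, and

$$
\|Hx\|^2=\|Hv\|^2+\|g\|^2+O_p(\sqrt n).
$$

Thus $\ell(\lambda_n)<\ell(\infty)$ with probability tending to one. Together with Step 1, this shows that the minimum is attained and that every minimizer lies in $(\lambda_n,\infty)$. In particular, $\Delta_{\hat\lambda}=0$.

From $\ell(\hat\lambda)\le\ell(\lambda_n)$ and (15), we get $x^\top R_{\hat\lambda}x\le\|Hv\|^2+O_p(n\zeta_n)$. Now use

$$
g^\top Rg=x^\top Rx-\|Hv\|^2+v^\top Sv+2g^\top Sv-2g^\top v .
$$

At $\hat\lambda$, the last three terms are $O_p(n\zeta_n)$. This follows from Lemma 13, the bound $|g^\top Sv|\le\|g\|T^{1/2}$, and $g^\top v=O_p(\sqrt n)$. Hence

$$
Q_{\hat\lambda}=O_p(n\zeta_n),\qquad \|F_{\hat\lambda}\|=o_p(\sqrt n).\tag{16}
$$

Since $\hat v=Hv-F$, the control is consistent.

**Step 3: $\Xi_\varepsilon(F_{\hat\lambda})=o_p(\sqrt n)$.** In case (a),

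$$
\Xi_\varepsilon(F_\lambda)=\{\varepsilon^\top S_\lambda v-\sigma_{v\varepsilon}\operatorname{tr}S_\lambda\}-\varepsilon^\top R_\lambda g .
$$

Apply Lemma 11 to the first term on $[\lambda_n,\infty)$, where $\|S_\lambda\|_F^2\le\operatorname{tr}S_{\lambda_n}=o(n)$. Apply it to the second term on the deterministic interval $\{\lambda:g^\top R_\lambda g\le n\sqrt{\zeta_n}\}$. Both suprema are $o_p(\sqrt n)$. By Step 2, both intervals contain $\hat\lambda$ with probability tending to one.

In case (b), the smallest positive eigenvalue of $L$ is at least $n^{-2}\min_ew_e\ge n^{-C_2}$ for some $C_2$. For $\lambda\ge n^{C_2}$, we then have $g^\top R_\lambda g\ge\|g\|^2/2$. By (16), $\hat\lambda\le n^{C_2}$ with probability tending to one. Thus (11) gives

$$
\Xi_v(F_{\hat\lambda})=O_p(\sqrt{n\zeta_n}\log^2n)=o_p(\sqrt n).
$$

Write $\varepsilon=(\sigma_{v\varepsilon}/\sigma_v^2)v+\tilde\varepsilon$, so that

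$$
\Xi_\varepsilon(F)=(\sigma_{v\varepsilon}/\sigma_v^2)\,\Xi_v(F)+\tilde\varepsilon^\top F .
$$

Given $x$, the coordinates of $\tilde\varepsilon$ are independent and centered, with bounded variances. The vector $F_{\hat\lambda}$ is a function of $x$ because selection uses no outcomes. Conditional Chebyshev and (16) give $\tilde\varepsilon^\top F_{\hat\lambda}=o_p(\sqrt n)$.

**Step 4: the limit.** At $\hat\lambda$, (4) and Lemma 13 give $k=(1-\mathrm{df}/N)^{-1}\to_p1$. Equation (5) becomes

$$
n\kappa_{\hat\lambda}(\hat\beta-\beta_0)
=g^\top\varepsilon+(1-k)\,\Xi_\varepsilon(Hv)+k\,\Xi_\varepsilon(F_{\hat\lambda})
=g^\top\varepsilon+o_p(\sqrt n).
$$

Likewise, $M_{\hat\lambda}x=g+(1-k)Hv+kF_{\hat\lambda}$, so $n\kappa_{\hat\lambda}=\|g\|^2+o_p(n)$. This proves the expansion.

For fixed $q\le n$, each vertex has at least $q$ vertices within graph distance $q$. Therefore

$$
\max_i|g_i|\le\|g\|/\sqrt q+q\sqrt{n\delta_n}.
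$$

Letting $n$ and then $q$ grow shows that $\max_i|g_i|=o(\|g\|)$. Lindeberg's theorem gives $g^\top\varepsilon/\|g\|\rightsquigarrow\mathcal N(0,\sigma_\varepsilon^2)$. Finally, consistency of $\hat\beta$ gives $\hat\sigma\to_p\sigma_\varepsilon$. ∎

### A.4 Proof of Corollary 9

*Degrees.* We use the cone argument of [22]. Cover $\mathbb R^d$ by finitely many cones of angular diameter below $\pi/3$, with apex at $Z_i$. Two points in one cone are closer to each other than the farther one is to $Z_i$. Each cone therefore contains at most $K$ points that select $Z_i$ as a neighbor. It also contains at most one spanning-tree neighbor, because the longest edge of a cycle cannot belong to the minimum spanning tree. Hence the degree is bounded by some $D=D(K,d)$.

*Long edges.* Partition a ball into $N_r$ cells of diameter at most $r$. We count edges longer than $r$ with both ends in the ball. A point that selects a neighbor farther than $r$ lies in a cell with at most $K$ points. This accounts for at most $K^2N_r$ edges. By the cycle property, at most one tree edge longer than $r$ joins any pair of cells. The total is at most $K^2N_r+N_r^2$.

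*Fixed conductance.* For a bounded Lipschitz function $g_0$, these bounds give

$$
\limsup_n\mathbb E\,\delta_n(g_0)\le D\operatorname{Lip}(g_0)^2r^2+4D\|g_0\|_\infty^2\,\mathbb P(Z_1\notin\text{ball}).
$$

The right side can be made arbitrarily small. For general $g$,

$$
\mathbb E\,\delta_n(g)\le2\,\mathbb E\,\delta_n(g_0)+4D\,\mathbb E\{g(Z_1)-g_0(Z_1)\}^2 .
$$

Bounded Lipschitz functions are dense in $L^2$ of the feature law, so $\delta_n\to_p0$.

*Adaptive conductance.* Choose a ball containing the support and take $r=n^{-1/(4d)}$, so that $N_r\le Cn^{1/4}$. The oscillation condition gives

$$
\mathbb E\delta_n\le C(r^{2s}+r^s+n^{-1/2}).
$$

Thus $n^c\delta_n\to_p0$ for some $c>0$.

In both cases, the empirical variance of the $g(Z_i)$ converges to $\operatorname{Var}g(Z_1)$. Every subsequence therefore has a further subsequence along which the design assumptions hold almost surely. Apply Theorem 8 conditionally on the features and use bounded convergence. ∎

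### A.5 Proof of Theorem 10

The eigenvalues of $L$ are $\mu_j=(2/m)\sum_{l\le m}\sin^2(\pi j_l/h)$, for integer vectors $j\in(-h/2,h/2]^m$. Hence $\mu_j/\mu\asymp|j|^2$. Put $t=\lambda\mu$. Since $m<4$,

$$
\operatorname{tr}S^2=\sum_{j\ne0}(1+t\mu_j/\mu)^{-2}\asymp t^{-m/2}\qquad(h^{-2}\le t\le1).
$$

Note that $t_n\gg h^{-2}$, $t_n\gg n^{-1/2}$ and $t_n^{-m/2}=nt_n^2$.

*Recovery.* We have $\|g\|^2=n$ and $Rg=\{t/(1+t)\}g$. Therefore

$$
\|\hat v-v\|^2=\frac{nt^2}{(1+t)^2}+v^\top S^2v-\frac{2t}{(1+t)^2}\,g^\top v+n\bar v^2 .
$$

Uniformly in $t$, the third term is bounded in absolute value by half the first term plus $O_p(1)$. The last term is $O_p(1)$.

The first term increases in $t$ and the second decreases. At $t=\eta t_n$, for fixed $\eta>0$, Lemma 11 gives

$$
v^\top S^2v=\sigma_v^2\operatorname{tr}S^2\,\{1+o_p(1)\},\qquad \operatorname{tr}S^2\asymp\eta^{-m/2}nt_n^2,
$$

with comparison constants free of $\eta$. Splitting the path at $t=t_n$ shows that the smallest squared error has order $nt_n^2$. Taking $\eta$ small and large shows that any selector attaining this order has $\tilde\lambda\mu\asymp_pt_n$.

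*The coefficient.* It suffices to work uniformly on $\eta t_n\le t\le t_n/\eta$ for each fixed $\eta\in(0,1)$. On this interval, $\operatorname{tr}S^2=O(nt_n^2)$ and $\operatorname{tr}S\le(N\operatorname{tr}S^2)^{1/2}=o(n)$, so $\bar r\to1$.

By Lemma 11, applied to $R$ and $R^2$, both $x^\top Rx$ and $x^\top R^2x$ are uniformly within $O_p(\sqrt n)$ of their means. Equation (7) then gives

$$
\|\hat v\|^2\Delta=nt\{1+o(1)\}+O(nt_n^2)+O_p(\sqrt n).
$$

Since $\|\hat v\|^2/n\to_p\sigma_v^2$, we obtain $\Delta=t/\sigma_v^2+o_p(t_n)$ and $k\to_p1$. Thus $\|Mx-g\|=o_p(\sqrt n)$ and $\kappa\to_p1$. Theorem 3, with $\Lambda\le2$, completes the proof. ∎

## References

[1] R. Wu, Z. Chen, H. Xie, D. Lian, E. Chen. Learning generated controls under fractured geometry: projective residualization and variation-allocation frontiers. arXiv:2606.14636, 2026.

[2] H. D. Patterson, R. Thompson. Recovery of inter-block information when block sizes are unequal. *Biometrika* 58 (1971).

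[3] G. Wahba. A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Annals of Statistics* 13 (1985).

[4] W. K. Newey, J. L. Powell, F. Vella. Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67 (1999).

[5] M. D. Cattaneo, M. Jansson, X. Ma. Two-step estimation and inference with possibly many included covariates. *Review of Economic Studies* 86 (2019).

[6] P. J. Bickel, Y. Ritov. Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31 (2003).

[7] J. Spiess. Bias reduction in instrumental variable estimation through first-stage shrinkage. arXiv:1708.06443, 2017.

[8] A. L. Nagar. The bias and moment matrix of the general k-class estimators of the parameters in simultaneous equations. *Econometrica* 27 (1959).

[9] G. Chamberlain, G. Imbens. Random effects estimators with many instrumental variables. *Econometrica* 72 (2004).

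[10] J. Chen, J. Gu, S. Kwon. Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095, 2025.

[11] W. K. Newey. Efficient instrumental variables estimation of nonlinear models. *Econometrica* 58 (1990).

[12] C. Hansen, D. Kozbur. Instrumental variables estimation with many weak instruments using regularized JIVE. *Journal of Econometrics* 182 (2014).

[13] J. Chen, D. L. Chen, G. Lewis. Mostly harmless machine learning: learning optimal instruments in linear IV models. arXiv:2011.06158, 2020.

[14] Z. Guo, M. Zheng, P. Bühlmann. Robustness against weak or invalid instruments: exploring nonlinear treatment models with machine learning. arXiv:2203.12808, 2022.

[15] G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34 (1987).

[16] D. J. C. MacKay. Bayesian interpolation. *Neural Computation* 4 (1992).

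[17] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9 (1981).

[18] J. Ma, L. Ping. Orthogonal AMP. *IEEE Access* 5 (2017).

[19] P. C. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49 (2021).

[20] A. Kneip. Ordered linear smoothers. *Annals of Statistics* 22 (1994).

[21] P. Whittle. Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* 5 (1960).

[22] C. J. Stone. Consistent nonparametric regression. *Annals of Statistics* 5 (1977).
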